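# COMPARISON THEOREMS FOR RADEMACHER AVERAGES WHEN COORDINATES ARE MIXED

Claude

*Autonomous unpublished manuscript*

We ask which maps of $\mathbb R^n$ that mix the coordinates satisfy the comparison theorems of Ledoux and Talagrand for Rademacher averages with no loss of constant. Gaussian elimination on an invertible matrix over any field defines a rearrangement for which the comparison holds in distribution. The comparison in mean, with arbitrary offsets, holds for the proximal map attached to any matroid representable over a field. For a symmetric norm, it holds for the proximal map if and only if the norm is a sorted $\ell_1$ norm. Over every noncommutative division ring, it fails for a matroid on eight points. The method also gives the optimal comparison constant for the softmax map.

*Key words and phrases.* Rademacher averages, comparison theorems, proximal maps, matroids, exterior algebra.

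**1. Introduction.** Let $[n]=\{1,\dots,n\}$ and equip $\mathscr E=\{-1,+1\}^n$ with the uniform probability $\Pr$, so that the coordinates of $\varepsilon\in\mathscr E$ form a Rademacher sequence. A vector $t\in\mathbb R^n$ is *generic* if the numbers $|t_i|$ are distinct and nonzero. The connected components of the set of generic vectors are the *chambers*. We write $t_1^*\ge\dots\ge t_n^*$ for the decreasing rearrangement of $(|t_i|)$. A norm is *symmetric* if it is invariant under signed permutations of the coordinates. For a convex function $F:\mathbb R^n\to\mathbb R$, the proximal map is
$$\operatorname{prox}_F(t)=\operatorname*{argmin}_y\big(F(y)+\tfrac12\|t-y\|_2^2\big),$$
so that $y=\operatorname{prox}_F(t)$ if and only if $t-y\in\partial F(y)$.

A matroid $M$ on $[n]$ is *representable* over a division ring $D$ if it is given by linear dependence among $n$ vectors of a left vector space over $D$. Fields are always commutative. We attach to $M$ the seminorm (cf. [1])
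$$N_M(t)=\max\Big\{\sum_{i\in B}|t_i|;\ B\text{ a basis of }M\Big\}.$$
For generic $t$ the maximum is attained at a single basis $B(t)$, which is found by the greedy rule [21]: $i\in B(t)$ if and only if $i$ is not spanned by the elements $j$ with $|t_j|>|t_i|$. Thus $N_M$ is linear on each chamber, with gradient $\operatorname{sign}(t)1_{B(t)}$.

We call $\varphi:\mathbb R^n\to\mathbb R^n$ a *Rademacher contraction* if, for every finite nonempty $T\subset\mathbb R^n$ and all real numbers $(a_t)_{t\in T}$,
$$E\max_{t\in T}\big(a_t+\langle\varepsilon,\varphi(t)\rangle\big)\le E\max_{t\in T}\big(a_t+\langle\varepsilon,t\rangle\big).\tag{1}$$
The offsets $a_t$ account for further coordinates on which $\varphi$ does not act (see Proposition 4).

Ledoux and Talagrand [13] compared Rademacher averages when each coordinate is contracted separately. In its later form ([14], Theorem 4.12 and its proof), their theorem says that $t\mapsto(\varphi_i(t_i))$ satisfies (1) whenever the $\varphi_i$ are 1-Lipschitz. The original argument has an additional feature. Its first step, which treats $t\mapsto(|t_i|)$, produces a bijection of $\mathscr E$ by the marriage lemma, and therefore compares distributions and not only means.

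For Gaussian averages, the Sudakov–Fernique inequality gives (1) for every Euclidean contraction. For signs, the exact nonlinear results known to us act on one coordinate at a time, possibly cutting it into several [3]. For maps that mix coordinates, the available results involve constants. By the theorem of Bednorz and Latała [3], a map of $\mathbb R^n$ that contracts both the $\ell_1$ and the $\ell_2$ distance increases Rademacher averages by at most a universal factor; see [4, 9]. Maurer [18] has a vector inequality with the factor $\sqrt2$. For linear maps, Bednorz and Martynek [5] recently obtained (1) under a moment hypothesis, with $64\sqrt3\,t$ in place of $t$ on the right.

Our question is whether the comparison remains *exact* when coordinates are mixed, and whether the bijection of [13] survives. A natural hypothesis is that, for all $s,t$,
$$\varphi(s)-\varphi(t)\ \text{ is a convex combination of signed permutations of }s-t.\tag{2}$$
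Coordinatewise contractions satisfy (2). This condition makes $\varphi$ a contraction for every symmetric norm, and it gives (1) when $T$ has two points. We shall see that (2) is not sufficient, that (1) nevertheless holds for large families of maps, and that within one natural family the dividing line is algebraic.

Section 2 deals with comparison in distribution. To each invertible matrix $G$ over a field we attach a continuous rearrangement $\varphi_G(t)$ of $(|t_i|)$, and we show that a bijection as in [13] exists for $\varphi_G$ (Theorem 3). The identity matrix gives back the result of [13]. The counting argument used there is replaced by a dimension count in a module over the exterior algebra. This use of exterior algebra goes back to Lovász [15] and Kalai [11], and the anticommuting operators on the cube are those underlying Huang's signed adjacency matrix [10].

Section 3 applies the same count to the point where a Rademacher process attains its maximum. The simplest case reads as follows. If $T$ is a finite set of generic vectors and $i$ is the index of the largest coordinate, in absolute value, of the maximizer, then that coordinate has the sign $\varepsilon_i$ with probability at least $\frac12$. From the general statement (Theorem 5) we deduce that $\operatorname{prox}_{N_M}$ is a Rademacher contraction whenever $M$ is representable over a field (Theorem 6). When $N_M$ is the $\ell_1$ norm this map is soft thresholding, which is covered by [13, 14]. For symmetric norms the answer is complete: the proximal map is a Rademacher contraction exactly for the sorted $\ell_1$ norms $\sum\lambda_kt_k^*$ of [7] (Theorem 8).

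Section 4 contains the negative results. After a simple example in $\mathbb R^4$, we show that Theorem 6 fails over every noncommutative division ring, although (2) still holds. Consequently, *a division ring $D$ is commutative if and only if $\operatorname{prox}_{N_M}$ is a Rademacher contraction for every matroid $M$ representable over $D$*. The obstruction is Möbius's theorem on mutually inscribed tetrahedra. We do not obtain a description of all Rademacher contractions.

The last section gives optimal constants for the projection onto the $\ell_1$ ball and for the softmax map. We refer to [21] for matroids and to [22] for the standard facts of convex analysis used below.

**2. A comparison theorem in distribution.** In this section we construct the maps $\varphi_G$ and prove Theorem 3. The main step is Lemma 1, which is used again in Section 3.

Let $G$ be an invertible $n\times n$ matrix over a field $\mathbb K$, with rows $w_1,\dots,w_n$. Let $M_k$ be the matroid of the columns of the matrix formed by the first $k$ rows. With $N_{M_0}=0$, set
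$$\varphi_G(t)=\big(N_{M_k}(t)-N_{M_{k-1}}(t)\big)_{k\le n}.$$
This map is continuous. For the identity matrix it is $(|t_k|)$, and for a Vandermonde matrix it is $(t_k^*)$.

For generic $t$, it is computed by elimination. Call *pivot* of a nonzero $w\in\mathbb K^n$ the index $i$ in its support for which $|t_i|$ is largest. Suppose $w_1',\dots,w_{k-1}'$ have been constructed, with distinct pivots $b_1,\dots,b_{k-1}$. Starting from $w_k$, as long as the current pivot is some $b_l$, cancel that entry with a multiple of $w_l'$. Each step lowers the value of $|t_i|$ at the pivot, and the vector never vanishes. We obtain
$$w_k'\in w_k+\operatorname{span}(w_1,\dots,w_{k-1}),\qquad k\le n,\tag{3}$$
with distinct pivots $b_1,\dots,b_n$.

The minor of $w_1',\dots,w_k'$ on $\{b_1,\dots,b_k\}$ is triangular after reordering, so this set is a basis of $M_k$. Any basis of $M_k$ carries a nonzero minor, and can therefore be written $\{i_1,\dots,i_k\}$ with $i_l$ in the support of $w_l'$. Then $|t_{i_l}|\le|t_{b_l}|$. It follows that $\{b_1,\dots,b_k\}$ is the basis $B(t)$ of $M_k$, and that $\varphi_G(t)_k=|t_{b_k}|$.

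For $P\subset[n]$, let $\xi(t,P)\in\mathscr E$ be obtained from $\operatorname{sign}(t)$ by changing the coordinates $b_k$, $k\in P$. Then
$$\langle\xi(t,P),t\rangle=\sum_{k\notin P}\varphi_G(t)_k-\sum_{k\in P}\varphi_G(t)_k.\tag{4}$$
We order subsets of $[n]$ partially by writing $P'\succeq P$ if $\operatorname{Card}(P'\cap[r])\ge\operatorname{Card}(P\cap[r])$ for every $r\le n$.

LEMMA 1. *There is a vector space $X$ over $\mathbb K$ with two decompositions*
$$X=\bigoplus_{\xi\in\mathscr E}X_\xi=\bigoplus_{P\subset[n]}Y_P$$
*into subspaces of dimension $2^n$, such that for each generic $t$ and each $P\subset[n]$ there is a subspace $U=U(t,P)$ of dimension $2^n$ with the following properties.*

(i) *$U$ is contained in the sum of $X_{\xi(t,P)}$ and of the $X_\xi$ with $\langle\xi,t\rangle>\langle\xi(t,P),t\rangle$, and the projection onto $X_{\xi(t,P)}$ is one-to-one on $U$.*

(ii) *$U$ is contained in the sum of the $Y_{P'}$ with $P'\succeq P$, and the projection onto $Y_P$ is one-to-one on $U$.*

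PROOF. Let $X$ have the basis $(e_S)_{S\subset[2n]}$, and define operators $\gamma_1,\dots,\gamma_{2n}$ by
$$\gamma_je_S=(-1)^{\operatorname{Card}(S\cap[j-1])}e_{S\triangle\{j\}}\quad(j\le n),\qquad\gamma_je_S=(-1)^{\operatorname{Card}(S\cap[j])}e_{S\triangle\{j\}}\quad(j>n).$$
They anticommute, and $\gamma_j^2$ equals $1$ for $j\le n$ and $-1$ for $j>n$. Hence the operators $c_i=\gamma_i+\gamma_{n+i}$, $i\le n$, anticommute and have square $0$. Letting $w\in\mathbb K^n$ act as $\sum_iw(i)c_i$ makes $X$ a module over the exterior algebra $\Lambda$ of $\mathbb K^n$.

Let $X_\xi$ be spanned by the $e_S$ with $S\cap[n]=\{i;\ \xi_i=1\}$. For $J\subset[n]$, let $\xi^J$ denote $\xi$ with the coordinates in $J$ changed. For $i\le n$, the operator $\gamma_i$ maps $X_\xi$ bijectively onto $X_{\xi^{\{i\}}}$, while $\gamma_{n+i}$ preserves $X_\xi$.

Fix $\eta\in\mathscr E$. For $x\in X_\eta$, the vector $(\prod_{i\in J}c_i)x$ is the sum of $(\prod_{i\in J}\gamma_i)x\in X_{\eta^J}$ and of terms in the spaces $X_{\eta^{J'}}$, $J'\subsetneq J$. By this triangularity, the multiplication map $\Lambda\otimes X_\eta\to X$ is bijective. In particular, if $I$ is the ideal of $\Lambda$ generated by $\mathbb K^n$,
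$$X=X_\eta\oplus IX\qquad\text{for every }\eta\in\mathscr E.\tag{5}$$
The products $w_P=\prod_{k\in P}w_k$, taken in increasing order, form a basis of $\Lambda$. Writing $X_+$ for $X_{(1,\dots,1)}$, we may therefore set $Y_P=w_PX_+$.

Given $t$ and $P$, take $\eta=\operatorname{sign}(t)$, $w_P'=\prod_{k\in P}w_k'$ and $U=w_P'X_\eta$.

To prove (i), expand $w_P'x$ for $x\in X_\eta$. A term is obtained by choosing, for each $k\in P$, an operator $\gamma_i$ or $\gamma_{n+i}$ with $i$ in the support of $w_k'$. It lies in a space $X_{\eta^J}$ with
$$\sum_{i\in J}|t_i|\le\sum_{k\in P}|t_{b_k}|.$$
Since $t$ is generic, equality requires that $\gamma_{b_k}$ be chosen for every $k$. That term is a nonzero multiple of $(\prod_{k\in P}\gamma_{b_k})x\in X_{\xi(t,P)}$. As $\langle\eta^J,t\rangle=\|t\|_1-2\sum_{i\in J}|t_i|$, this proves (i) and shows that $\dim U=2^n$.

To prove (ii), note that by (3), $w_P'-w_P$ is a combination of products $w_{P'}$ with $P'\succeq P$, $P'\ne P$ and $\operatorname{Card}P'=\operatorname{Card}P$. Write $x\in X_\eta$ as $\sum_Qw_Qx_Q$ with $x_Q\in X_+$. Since $w_{P'}w_Q$ is $0$ or $\pm w_{P'\cup Q}$, according as $P'$ and $Q$ meet or not, $w_P'x$ lies in the required sum, and its component in $Y_P$ is $w_Px_\varnothing$. If this component vanishes, then $x_\varnothing=0$, so that $x\in IX$ and $x=0$ by (5). □

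The next statement extends Lemma 2 of [13], which is known in combinatorics as the reverse Sauer inequality (see [8]).

LEMMA 2. *For each $\varepsilon\in\mathscr E$, let $t(\varepsilon)$ be generic and set*
$$K(\varepsilon)=\{\xi\in\mathscr E;\ \langle\xi,t(\varepsilon)\rangle\ge\langle\varepsilon,\varphi_G(t(\varepsilon))\rangle\}.$$
*Then $\operatorname{Card}A\le\operatorname{Card}\bigcup_{\varepsilon\in A}K(\varepsilon)$ for every $A\subset\mathscr E$.*

PROOF. Let $P(\varepsilon)=\{k;\ \varepsilon_k=-1\}$ and $U_\varepsilon=U(t(\varepsilon),P(\varepsilon))$. These subspaces are linearly independent. Indeed, given $u_\varepsilon\in U_\varepsilon$ not all zero, choose $\varepsilon$ with $u_\varepsilon\ne0$ and $P(\varepsilon)$ minimal for $\succeq$. By Lemma 1(ii), the sum of all these vectors has a nonzero component in $Y_{P(\varepsilon)}$. On the other hand, by Lemma 1(i) and (4), $U_\varepsilon\subset\bigoplus_{\xi\in K(\varepsilon)}X_\xi$. It remains to sum over $\varepsilon\in A$ and compare dimensions. □

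THEOREM 3. *Let $G$ be an invertible matrix over a field. For any map $\varepsilon\mapsto t(\varepsilon)$ from $\mathscr E$ into $\mathbb R^n$, there is a bijection $\theta$ of $\mathscr E$ such that*
$$\langle\varepsilon,\varphi_G(t(\varepsilon))\rangle\le\langle\theta(\varepsilon),t(\varepsilon)\rangle\qquad\text{for all }\varepsilon.$$
*Consequently, for every $T\subset\mathbb R^n$, all real $(a_t)$ and every $u\in\mathbb R$,*
$$\Pr\Big\{\sup_{t\in T}\big(a_t+\langle\varepsilon,\varphi_G(t)\rangle\big)>u\Big\}\le\Pr\Big\{\sup_{t\in T}\big(a_t+\langle\varepsilon,t\rangle\big)>u\Big\}.\tag{6}$$

PROOF. If every $t(\varepsilon)$ is generic, Lemma 2 and the marriage lemma give $\theta$. The general case follows by approximation, since $\varphi_G$ is continuous and there are finitely many bijections. For (6), choose for each $\varepsilon$ in the event on the left a point $t(\varepsilon)\in T$ at which $u$ is exceeded, and choose $t(\varepsilon)$ arbitrarily otherwise. Then $\theta$ maps the event on the left into the event on the right. □

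Only rearrangements can satisfy (6). When $T=\{t\}$, two centered variables are stochastically ordered, so they have the same law, and the characteristic function $\prod_i\cos(\lambda t_i)$ determines $t^*$.

**3. Signs at the maximum and proximal maps.** We now turn to comparison in mean. We first collect some elementary properties, which show in particular that (1) yields inequalities of the form considered in [13].

PROPOSITION 4. (i) *Signed permutations are Rademacher contractions. So are compositions and convex combinations of Rademacher contractions, and maps that act as Rademacher contractions on disjoint blocks of coordinates.*

(ii) *If $\varphi$ is a Rademacher contraction, $\varphi(0)=0$, $T$ is finite and $\Phi:\mathbb R\to\mathbb R$ is convex and increasing, then*
$$E\Phi\Big(\max_{t\in T}\langle\varepsilon,\varphi(t)\rangle\Big)\le E\Phi\Big(\max_{t\in T}\langle\varepsilon,t\rangle\Big).$$

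(iii) *A Rademacher contraction is 1-Lipschitz for the $\ell_1$ norm.*

(iv) *$\varphi$ is a Rademacher contraction if and only if the map $(t,s)\mapsto(\varphi(t),s)$ of $\mathbb R^{n+1}$ satisfies* (1) *with all offsets equal to $0$.*

PROOF. Assertion (i) follows from symmetry, convexity of the maximum and conditioning on the other blocks. For (ii) it is enough to treat $\Phi(x)=\max(x,u)$, which amounts to adjoining the point $0$ with offset $u$. For (iii), take $T=\{s,t\}$, $a_s=-\|s-t\|_1$ and $a_t=0$. Then (1) reads
$$E\big(\langle\varepsilon,\varphi(s)-\varphi(t)\rangle-\|s-t\|_1\big)^+\le0.$$
One direction of (iv) follows from (i). For the other, fix $t_0\in T$ and consider the points $(t,a_t+R)$, $t\in T$, together with $(t_0,0)$. For large $R$, the two Rademacher averages to be compared are $R/2$ plus one half of the two sides of (1). □

Let $t(\varepsilon)$ maximize $a_t+\langle\varepsilon,t\rangle$ over a finite set of generic vectors. For a fixed index $i$, conditioning on the other signs shows that $\varepsilon_it_i(\varepsilon)>0$ with probability at least $\frac12$. The next theorem allows the indices to depend on the maximizer.

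THEOREM 5. *Let $M$ be a matroid of rank $r$ on $[n]$, representable over a field. Let $T$ be a finite set of generic vectors, let $(a_t)$ be real, and for each $\varepsilon$ let $t(\varepsilon)\in T$ maximize $a_t+\langle\varepsilon,t\rangle$. Then, for every $u$,*
$$\Pr\Big\{\sum_{i\in B(t(\varepsilon))}\varepsilon_i\operatorname{sign}t_i(\varepsilon)\ge u\Big\}\ge\Pr\{\varepsilon_1+\dots+\varepsilon_r\ge u\}.$$

Equality holds when $T$ has one point. For the uniform matroid, $B(t)$ indexes the $r$ largest of the $|t_i|$.

PROOF. Choose an invertible matrix $G$ with $M_r=M$. Define $P(\varepsilon)$ by $\xi(t(\varepsilon),P(\varepsilon))=\varepsilon$. The sum in the statement then equals $r-2\operatorname{Card}(P(\varepsilon)\cap[r])$. Set $U_\varepsilon=U(t(\varepsilon),P(\varepsilon))$ and $\psi(\xi)=\max_t(a_t+\langle\xi,t\rangle)$. We have
$$\psi(\xi)\ge\psi(\varepsilon)+\langle\xi-\varepsilon,t(\varepsilon)\rangle.$$
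By Lemma 1(i), $U_\varepsilon$ therefore lies in the sum of $X_\varepsilon$ and of the $X_\xi$ with $\psi(\xi)>\psi(\varepsilon)$, and it projects one-to-one onto $X_\varepsilon$.

Given $u_\varepsilon\in U_\varepsilon$ not all zero, choose $\varepsilon$ with $u_\varepsilon\neq0$ and $\psi(\varepsilon)$ minimal. The sum of all these vectors has a nonzero component in $X_\varepsilon$. Hence the $U_\varepsilon$ are linearly independent.

By Lemma 1(ii), those $U_\varepsilon$ for which $\operatorname{Card}(P(\varepsilon)\cap[r])\ge j$ lie in the sum of the $Y_P$ with $\operatorname{Card}(P\cap[r])\ge j$. Comparing dimensions, we get
$$\Pr\{\operatorname{Card}(P(\varepsilon)\cap[r])\ge j\}\le2^{-r}\sum_{l\ge j}\binom rl$$
for every $j$, which is the assertion. □

Let $\tilde N_M(t)=\max_B\sum_{i\in B}t_i$ be defined like $N_M$, without absolute values.

THEOREM 6. *Let $F$ be the sum of a linear form and of finitely many functions $cN_M(\cdot-z)$ or $c\tilde N_M(\cdot-z)$, where $c>0$, $z\in\mathbb R^n$ and $M$ is representable over a field. These data, including the field, may vary from term to term. Then $\operatorname{prox}_F$ is a Rademacher contraction.*

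PROOF. For $t\in T$, let $y_t=\operatorname{prox}_F(t)$ and $v_t=t-y_t\in\partial F(y_t)$. Both sides of (1) are continuous in the offsets. We may thus assume that, for each $\varepsilon$, the maximum of $a_t+\langle\varepsilon,y_t\rangle$ is attained at a single point $t(\varepsilon)$. Evaluating at this point gives
$$E\max_t\big(a_t+\langle\varepsilon,t\rangle\big)\ge E\max_t\big(a_t+\langle\varepsilon,y_t\rangle\big)+E\langle\varepsilon,v_{t(\varepsilon)}\rangle.$$
We show that the last term is nonnegative.

This term is linear in the family $(v_t)$, and the subdifferential of $F$ is the sum of those of its summands. So it suffices to treat the case $v_t\in\partial f(y_t)$, $t\in T$, for one summand $f$. A linear form contributes $0$. Translating all the $y_t$ by the same vector does not change $t(\varepsilon)$, so we may take $z=0$. A translation by a large multiple of $(1,\dots,1)$ also reduces $\tilde N_M$ to $N_M$. We are left with $f=N_M$.

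Now $\partial N_M(y_t)$ is the convex hull of the gradients of $N_M$ on the chambers whose closure contains $y_t$. By linearity again, we may assume that $v_t$ is the gradient on one such chamber. Choose distinct points $y_t'$ in these chambers, so close to the $y_t$ that $t(\varepsilon)$ still maximizes $a_t+\langle\varepsilon,y_t'\rangle$. Then $v_t=\operatorname{sign}(y_t')1_{B(y_t')}$. By Theorem 5, $\langle\varepsilon,v_{t(\varepsilon)}\rangle$ stochastically dominates a centered variable, so its mean is nonnegative. □

The theorem covers sums of $\ell_\infty$ norms over overlapping groups of coordinates, and the maximal weight of a spanning tree of a connected graph. It also covers total variation on a graph, since $|t_i-t_j|=2\max(t_i,t_j)-t_i-t_j$.

For a converse we need to know which norms are compatible with Proposition 4(iii). The following auxiliary lemma is in the spirit of the theory of completely accretive operators [6].

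LEMMA 7. *Let $N$ be a norm on $\mathbb R^n$ and $\varphi=\operatorname{prox}_N$. The following are equivalent:*

(i) *$\varphi$ is 1-Lipschitz for the $\ell_1$ norm.*

(ii) *$N$ is linear on each chamber.*

(iii) *$\varphi$ satisfies* (2).

PROOF. Assume (i). The map $\varphi$ is Lipschitz and is the gradient of a convex function. At almost every $x$ it therefore has a symmetric derivative $J$, and (i) gives $\sum_j|J_{ij}|\le1$. Let $y=\varphi(x)$. By homogeneity of $N$, $\varphi(x+sy)=(1+s)y$ for $s>-1$, so $Jy=y$. Hence
$$0=\langle y-Jy,y\rangle=\sum_i\Big(1-J_{ii}-\sum_{j\ne i}|J_{ij}|\Big)y_i^2+\sum_{i<j}|J_{ij}|\big(y_i-\operatorname{sign}(J_{ij})y_j\big)^2.$$
All terms are nonnegative. If $y$ is generic, it follows that $J$ is the identity.

Thus, for a chamber $C$, the map $x\mapsto x-\varphi(x)$ is locally constant on the open set $\varphi^{-1}(C)$. For $y\in C$, this set contains the convex set $y+\partial N(y)$, so $\partial N(y)$ is a single point. The gradient of $N$ is then continuous on $C$. It equals $x-\varphi(x)$ at $x=y+\nabla N(y)$, so it is locally constant on $C$. This proves (ii).

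Assume (ii). The hyperplanes $\{y_i=0\}$ and $\{y_i=\pm y_j\}$ cut $\mathbb R^n$ into finitely many relatively open convex cones $\Gamma$. On each of them $\partial N$ is a fixed polytope $\Delta$. Since $\langle v,y\rangle=N(y)$ for $v\in\Delta$ and $y\in\Gamma$, differences of points of $\Delta$ are orthogonal to $\Gamma$. On the convex set $\varphi^{-1}(\Gamma)=\Gamma+\Delta$ we therefore have $\varphi(x)-\varphi(x')=\Pi_\Gamma(x-x')$, where $\Pi_\Gamma$ is the orthogonal projection onto the span of $\Gamma$. This projection is the average of the signed permutations that fix $\Gamma$ pointwise. The sets $\Gamma+\Delta$ cut the segment $[s,t]$ into finitely many intervals, and summing over these gives (2).

Finally, (iii) clearly implies (i). □

THEOREM 8. *Let $N$ be a symmetric norm on $\mathbb R^n$. Then $\operatorname{prox}_N$ is a Rademacher contraction if and only if*
$$N(t)=\sum_{k=1}^n\lambda_kt_k^*\qquad\text{for some }\lambda_1\ge\dots\ge\lambda_n\ge0.$$

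PROOF. With $\lambda_{n+1}=0$, such a norm equals $\sum_k(\lambda_k-\lambda_{k+1})(t_1^*+\dots+t_k^*)$. The function $t_1^*+\dots+t_k^*$ is $N_M$ for the uniform matroid of rank $k$, which is representable over $\mathbb R$. So Theorem 6 applies.

Conversely, by Proposition 4(iii) and Lemma 7, $N$ has a constant gradient $\lambda$ on the chamber $t_1>\dots>t_n>0$. By symmetry, $N(t)=\sum\lambda_kt_k^*$ everywhere. For $t$ in this chamber and any signed permutation $g$, convexity gives $\langle\lambda,t\rangle=N(gt)\ge\langle\lambda,gt\rangle$. Taking for $g$ the transpositions and the changes of one sign yields $\lambda_1\ge\dots\ge\lambda_n\ge0$. □

For $n\ge2$, the only $\ell_p$ norms with this property are thus $\ell_1$ and $\ell_\infty$. For Gaussian averages, by contrast, every proximal map satisfies the analogue of (1).

**4. Increments and commutativity.** All the maps treated in Theorems 3 and 8 contract increments, and Lemma 7 shows that $\operatorname{prox}_{N_M}$ satisfies (2) for every matroid without loops. One might therefore expect the linear algebra in our proofs to be dispensable. We show that it is not, starting with an elementary example.

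PROPOSITION 9. *There is a continuous map $\varphi$ of $\mathbb R^4$, satisfying* (2) *and such that $\varphi(t)$ is always a permutation of $t$, which multiplies the Rademacher average of a set of six points by $17/16$.*

PROOF. Let $s_1\ge s_2\ge s_3\ge s_4$ be the coordinates of $t$ in decreasing order. Let the first two coordinates of $\varphi(t)$ be $(s_1,s_2)$ if $s_1\in\{t_1,t_2\}$, and $(s_2,s_1)$ if $s_1\in\{t_3,t_4\}$. Let the last two be $(s_3,s_4)$ if $s_4\in\{t_1,t_3\}$, and $(s_4,s_3)$ if $s_4\in\{t_2,t_4\}$. The rules agree where they overlap, so $\varphi$ is continuous. It is a fixed permutation on each of finitely many convex cones, and (2) follows by cutting a segment into intervals.

Let $T=\{\pm(e_1-e_2),\pm(e_3-e_4),\pm(1,1,1,1)\}$, where $(e_i)$ is the canonical basis. Then $\varphi(T)$ consists of $\pm(1,1,1,1)$ and the four vectors $e_i-e_j$ with $i\le2<j$. If $\sum\varepsilon_i\ne0$, the maximum of $\langle\varepsilon,\cdot\rangle$ on either set is $|\sum\varepsilon_i|$, and these ten values add up to $24$. At the six remaining points each maximum is $0$ or $2$. The value $2$ occurs four times for $T$ and five times for $\varphi(T)$. The two averages are $32/16$ and $34/16$. □

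The next theorem shows that, among proximal maps, the comparison detects the commutativity of the scalars.

THEOREM 10. *Let $D$ be a noncommutative division ring. There is a matroid $M$ of rank $4$ on eight points, representable over $D$, such that $\operatorname{prox}_{N_M}$ satisfies* (2) *and is not a Rademacher contraction.*

One may take the quaternions for $D$. By Proposition 4(iv), adding a zero vector to $M$ gives a counterexample in $\mathbb R^9$ without offsets. The number eight is minimal, because every matroid on at most seven points is representable over a field [21].

The configuration below is that of Möbius [19], whose dependence on commutativity is classical (see [2]). The use of tensor and exterior powers as obstructions for matroids is due to Las Vergnas [12] and Mason [17].

PROOF OF THEOREM 10. Choose $x,y\in D$ with $xy\ne yx$. Then $x$, $y$ and $d=x-y+1$ are nonzero. Let $p_0,\dots,p_3$ be the canonical basis of the left vector space $D^4$, and let $q_0,\dots,q_3$ be the rows of
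$$\begin{pmatrix}0&1&1&1\\-1&0&x&y\\-1&-x&0&1\\-1&-y&-1&0\end{pmatrix}.$$
Let $M$ be the matroid of these eight vectors, which we use to index the coordinates of $\mathbb R^8$. Condition (2) holds by Lemma 7.

Join $p_a$ to $q_b$ whenever $a\ne b$. The resulting graph is that of the three-dimensional cube. Let $H(v)$ consist of the vertex $v$ and its three neighbors. We need two facts.

(a) *If $v\ne p_0$, each element of $H(v)$ is spanned by the other three.* For $v=q_a$ this is read from the matrix. For $v=p_1,p_2,p_3$ it follows from
$$q_2-q_3-q_0=-dp_1,\qquad q_1-q_3-yq_0=dp_2,\qquad q_1-q_2-xq_0=-dp_3.$$

(b) *For every $a$, the set $H(p_a)\cup\{p_0\}$ spans $D^4$.* If $\{a,b,c\}=\{1,2,3\}$, then modulo $p_0$ and $p_a$ the vectors $q_b,q_c$ are nonzero multiples of $p_c,p_b$. For $a=0$, suppose that $\alpha q_1+\beta q_2+\gamma q_3\in Dp_0$. Then $\gamma=\alpha x$, $\beta=-\alpha y$ and $\beta x+\gamma y=0$. Thus $\alpha(xy-yx)=0$, and all three coefficients vanish.

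The heart of the proof is the following enumeration.

LEMMA 11. *The pairs of points of $M$ can be listed as $S_m=\{i_m,j_m\}$, $m=1,\dots,28$, and sets $C_m\subset C_m'$ with $i_m\in C_m$, $j_m\in C_m'\setminus C_m$ can be chosen, so that:*

(i) *Every pair other than $S_m$ that is contained in $C_m'$ and meets $C_m$ precedes $S_m$.*

(ii) *The numbers*
$$\kappa_m=I_{\{i_m\notin\operatorname{span}(C_m\setminus\{i_m\})\}}+I_{\{j_m\notin\operatorname{span}(C_m'\setminus\{j_m\})\}}$$
*have sum at most $27$.*

PROOF. We omit the index $m$. Fix a spanning tree of the cube, rooted at $p_0$.

First list the five edges of the cube that are not in the tree, with $C=\{i\}$ and $C'=\{i,j\}$. Here $\kappa\le2$.

Next list the seven edges of the tree, by decreasing depth. Let $i$ be the child and $j$ the parent, and take $C=\{i\}$, $C'=H(i)$. The other two edges at $i$ have already been listed, and $\kappa\le1$ by (a).

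Then list the ten remaining pairs that contain some $p_a$. Begin with $\{p_0,p_1\}$, $\{p_0,p_2\}$, $\{p_0,p_3\}$, for which we take $i=p_0$. For the other seven, let $i$ be any $p_a$ in the pair. Take $C=\{i\}$ and $C'=H(i)\cup\{p_0,j\}$. Property (i) holds and $j\notin H(i)\cup\{p_0\}$, so $\kappa\le1$ by (b).

Finally, list the six pairs $\{q_a,q_b\}$, with $C=\{p_0,\dots,p_3,i\}$ and $C'=C\cup\{j\}$. Every other pair in $C'$ contains some $p_a$, so (i) holds, and $\kappa=0$.

The total is at most $10+7+10=27$. □

We now build a process from this list. Let $z^m=1_{C_m}+1_{C_m'}+\delta^m$, where $\delta^m$ has distinct coordinates in $(0,\frac14)$, the two smallest being at $i_m$ and $j_m$. The coordinates of $z^m$ exceeding that of $i_m$ are those of $C_m\setminus\{i_m\}$, and the coordinates exceeding that of $j_m$ are those of $C_m'\setminus\{j_m\}$. By the greedy rule,
$$\operatorname{Card}(S_m\cap B(z^m))=\kappa_m.\tag{7}$$

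Let $\varepsilon^m\in\mathscr E$ equal $+1$ exactly on $S_m$, and set
$$g_m(\varepsilon)=10^{-m}\big(1+\langle\varepsilon-\varepsilon^m,z^m\rangle\big).$$
The sum of $1_{C_m}+1_{C_m'}$ over a pair is at most $4$, and it equals $3$ for $S_m$. By Lemma 11(i), it is at most $2$ for the pairs that follow $S_m$. Hence $\langle\varepsilon^k-\varepsilon^m,z^m\rangle$ is less than $3$ for every $k$, and less than $-1$ for $k>m$. It follows that
$$g_m(\varepsilon^k)<10^{-k}=g_k(\varepsilon^k)\qquad\text{for }m\ne k.$$

To deal with the other points of $\mathscr E$, add the two functions
$$g_+(\varepsilon)=\langle\varepsilon,z^1\rangle+R\Big(\sum\varepsilon_i+3\Big),\qquad g_-(\varepsilon)=\langle\varepsilon,z^1\rangle-R\Big(\sum\varepsilon_i+5\Big).$$
The points $\varepsilon^k$ are exactly those with $\sum\varepsilon_i=-4$. For large $R$, the largest of the thirty functions is therefore $g_k$ at $\varepsilon^k$, and $g_+$ or $g_-$ at every other point.

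Add $2R\sum\varepsilon_i$ to all thirty functions, multiply them by a large constant, and write them as $a_t+\langle\varepsilon,t\rangle$, $t\in T$. This changes neither the maximizing function nor the order of the coordinates in each linear part. We may thus assume that the coordinates of each $t\in T$ exceed $1$ and differ from each other by more than $1$. Then $t-1_{B(t)}$ lies in the chamber of $t$, so that
$$\operatorname{prox}_{N_M}(t)=t-1_{B(t)}.$$

Let $t(\varepsilon)$ be the maximizer and $B_0=B(z^1)$. We have $B(t(\varepsilon^m))=B(z^m)$, while $B(t(\varepsilon))=B_0$ at all other points. Each of the four elements of $B_0$ belongs to seven pairs. Since $E\langle\varepsilon,1_{B_0}\rangle=0$, (7) and Lemma 11(ii) give
$$E\langle\varepsilon,1_{B(t(\varepsilon))}\rangle=2^{-8}\sum_{m=1}^{28}\langle\varepsilon^m,1_{B(z^m)}-1_{B_0}\rangle=2^{-7}\Big(\sum_{m=1}^{28}\kappa_m-28\Big)\le-2^{-7}.$$
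Evaluating at $t(\varepsilon)$, we conclude that
$$E\max_{t\in T}\big(a_t+\langle\varepsilon,\operatorname{prox}_{N_M}(t)\rangle\big)\ge E\max_{t\in T}\big(a_t+\langle\varepsilon,t\rangle\big)+2^{-7}.$$
This completes the proof of Theorem 10. □

For an individual matroid, representability over a single field is not necessary, since Theorem 6 applies to direct sums of matroids representable over different fields.

**5. Projections and the softmax map.** We finish with two familiar maps. The first is handled directly by Theorem 8.

COROLLARY 12. *Let $\pi$ be the Euclidean projection onto the unit ball of $\ell_1^n$. Then $\frac12\pi$ is a Rademacher contraction, and $\frac12$ cannot be replaced by a larger constant independent of $n$.*

PROOF. By Moreau's decomposition, $\pi(t)=t-\operatorname{prox}_{\|\cdot\|_\infty}(t)$. The first assertion follows from Theorem 8 and Proposition 4(i). Near $(2,\dots,2)$, the derivative of $\pi$ is the orthogonal projection onto $\{\sum t_i=0\}$, whose norm on $\ell_1^n$ is $2-2/n$. The second assertion then follows from Proposition 4(iii). □

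The softmax map is $\sigma(t)=(e^{t_i}/\sum_je^{t_j})_{i\le n}$. It is $\frac12$-Lipschitz for every $\ell_p$ norm [20], but by Section 4 such information cannot suffice for (1). We use a smooth version of the rank one case of Theorem 5, in which a dimension is computed as the trace of a projection. The monotonicity involved is Rayleigh's principle, as used for determinantal measures [16].

THEOREM 13. *The maps $t\mapsto t-4\sigma(t)$ and $2\sigma$ are Rademacher contractions. In particular, for every finite $T\subset\mathbb R^n$,*
$$E\max_{t\in T}\langle\varepsilon,\sigma(t)\rangle\le\tfrac12E\max_{t\in T}\langle\varepsilon,t\rangle,$$
*and the constant $\frac12$ is best possible for each $n\ge2$.*

PROOF. Let $\Lambda$ be the exterior algebra of $\mathbb R^n$. Index its usual orthonormal basis by $\mathscr E$, the point $\varepsilon$ corresponding to the product of the $e_i$ with $\varepsilon_i=1$. Set $Z=(e_1+\dots+e_n)\wedge\Lambda$. For $\psi:\mathscr E\to\mathbb R$, let $Z_\psi$ be the image of $Z$ under the diagonal operator with entries $e^{\psi(\varepsilon)/4}$. The diagonal entries of the orthogonal projection onto $Z_\psi$ are
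$$\ell_\psi(\varepsilon)=\max_{\omega\in Z\setminus\{0\}}\frac{e^{\psi(\varepsilon)/2}\omega_\varepsilon^2}{\sum_\xi e^{\psi(\xi)/2}\omega_\xi^2}.$$
Each ratio is nonincreasing in $\psi(\xi)$ for $\xi\ne\varepsilon$, and is $\frac18$-Lipschitz in $\psi(\varepsilon)$. The maximum inherits both properties. Consequently
$$\psi'\le\psi\quad\text{implies}\quad\psi'-8\ell_{\psi'}\le\psi-8\ell_\psi.\tag{8}$$

Suppose that $\psi'(\varepsilon)=a+\langle\varepsilon,t\rangle$. The diagonal operator is then a multiple of the automorphism of $\Lambda$ induced by $e_i\mapsto e^{t_i/2}e_i$. So $Z_{\psi'}=w\wedge\Lambda$, where $w$ is the unit vector $(\sigma_i(t)^{1/2})$. The operator $W$ of exterior multiplication by $w$ satisfies $W^2=0$ and $WW^*+W^*W=1$. The projection onto its range is therefore $WW^*$, and
$$\ell_{\psi'}(\varepsilon)=\sum_{i:\,\varepsilon_i=1}\sigma_i(t)=\tfrac12\big(1+\langle\varepsilon,\sigma(t)\rangle\big).\tag{9}$$
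The mean $E\ell_\psi=2^{-n}\dim Z$ does not depend on $\psi$, so by (9) it always equals $\frac12$.

Now take $\psi(\varepsilon)=\max_{t\in T}(a_t+\langle\varepsilon,t\rangle)$. By (8) and (9), for all $t\in T$ and all $\varepsilon$,
$$a_t+\langle\varepsilon,t-4\sigma(t)\rangle\le\psi(\varepsilon)-8\ell_\psi(\varepsilon)+4.$$
The right-hand side has mean $E\psi$, which proves the first assertion. Since $2\sigma(t)$ is the average of $t$ and $-(t-4\sigma(t))$, Proposition 4(i) shows that $2\sigma$ is a Rademacher contraction.

For optimality, let $T=\{s,s+h(e_1-e_2)\}$ with $s=(0,0,-L,\dots,-L)$. As $L\to\infty$ and then $h\to0$, the increment of $\sigma$ is equivalent to $\frac h2(e_1-e_2)$. The ratio of the two averages thus tends to $\frac12$. □

By Proposition 4(i), the theorem can be applied block by block. For a finite class $\mathscr F$ of $\mathbb R^k$-valued functions, points $x_1,\dots,x_n$ and independent signs $\varepsilon_{il}$, it gives
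$$E\max_{f\in\mathscr F}\sum_{i,l}\varepsilon_{il}\,\sigma_l(f(x_i))\le\tfrac12E\max_{f\in\mathscr F}\sum_{i,l}\varepsilon_{il}f_l(x_i).$$
Maurer's inequality [18], applied to the $2^{-1/2}$-Lipschitz functions $\langle\xi,\sigma(\cdot)\rangle$, $\xi\in\{-1,+1\}^k$, gives this bound with $1$ in place of $\frac12$.
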